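\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\labelindent\relax
\let\proof\relax
\let\endproof\relax
\usepackage{enumitem,amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Ex}{\mathbb{E}}

\title{\LARGE \bf Information Limits of Distributed Dynamics\\ for the Core of $B$-Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The core of a $B$-matching problem consists of the allocations of the optimal weight on which no group of nodes can improve. The distributed dynamics of Hamed and Shamma reach the core of a bipartite problem with a few numbers per node, but they can rest only in a part of it. We determine how much information is needed to go further. In our model, each of $n$ nodes knows its own weights, which are integers between $0$ and $K$, has unlimited private memory, and displays an integer payoff and a public message. Suppose that every integer core allocation must occur in an absorbing state, and that every absorbing state must give each coalition an $\alpha$ fraction of its value. For bipartite problems with bounded $B$-values, $\alpha=1/2$ is a sharp threshold. At $\alpha=1/2$, messages of $O(\log(nK)\log\log n)$ bits suffice. For every $\alpha>1/2$ and $\eta>0$, there are constant bounds on the $B$-values and weights under which $\Omega(n^{1-\eta})$ bits are necessary. At $\alpha=1$, the worst-case length is $\Theta(n\log K)$ for $K\geq9$, already with $B$-values at most three. Finally, on non-bipartite graphs with $B\leq3$ and $K=9$, messages of $\Omega(n)$ bits are needed merely to be absorbed at some core allocation, from every initial state, whenever an integer one exists.
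\end{abstract}

\section{INTRODUCTION}

Many multi-agent systems are built from pairwise agreements, with a limit on how many agreements each agent can hold. Robots serve several tasks, and consultants work for several firms. A weighted $B$-matching describes such a system, and its core describes the divisions of the profit that no group would abandon. Distributed dynamics are attractive here because they may reach the core while each agent reveals little about its own opportunities.

Hamed and Shamma \cite{HS} gave such dynamics for bipartite problems. In their $B$-Matching Proposals algorithm, a node keeps only its partners and one aspiration for each unit of capacity. They show that the dynamics are absorbed with probability one, and that the absorbing states are exactly the copies-core solutions. These correspond to the pairwise stable outcomes of Sotomayor \cite{Sot}, which always give core allocations but can miss some of them. Two improvements therefore suggest themselves. The first is to make the whole core absorbing, so that agents who have agreed on a core allocation, such as an even split of every match, can keep it. The second is to allow non-bipartite graphs, where the core can be nonempty although no pairwise stable outcome exists \cite{BKPW}.

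We prove that either improvement raises the worst-case information that a node must display from logarithmic to linear in the number of nodes. Up to a constant factor, this is the cost of displaying all of its weights. The bounds hold with $B$-values at most three, even if nodes have unlimited memory and computing power and can read all messages at once. Our main result concerns a relaxation of the first improvement, in which the dynamics may also rest at allocations that give every coalition an $\alpha$ fraction of its value. Polylogarithmic messages suffice for every constant bound on the $B$-values if and only if $\alpha\leq1/2$. Like the characterization in \cite{HS}, our requirements apply to all absorbing states, however they were reached.

The closest earlier results are computational. The authors in \cite{BKPW} proved that core membership is co-NP-complete for bipartite problems with $B\equiv3$, while it is polynomial for $B\leq2$ \cite{BKPW,SV}. The authors in \cite{BBKPP} proved that core nonemptiness is co-NP-hard on general graphs with $B\leq3$. These results place no limit on agents with unbounded computing power. We borrow from them the use of allocations proportional to capacity and, from \cite{BBKPP}, of pendant triangles.

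Measuring a solution concept by the messages that verify it follows \cite{NS,Seg}. Our model is a form of silent stabilization \cite{DGS}, or of proof labeling in a broadcast clique \cite{PP}, and Section V uses the standard fooling set method of that literature. The threshold needs a different argument, because each weight is known to both of its endpoints and the violated coalition contains a dense graph of such weights. Packings of bicliques were used for communication lower bounds in \cite{RWYZ}, with the edges of each biclique divided among the players. We handle shared weights by applying reverse hypercontractivity \cite{Bor,MOS} to one perfect matching at a time. The upper bound rests on the theorem of Janzer and Sudakov on regular subgraphs \cite{JS}. To our knowledge, neither the threshold nor the information lower bounds were known for $B$-matching games.

Section II sets up the model. Section III gives dynamics with short messages for $\alpha=1/2$, and Section IV proves the lower bound for $\alpha>1/2$. Section V treats the exact core on bipartite and general graphs. Section VI works through a small instance, and Section VII concludes.

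\section{PRELIMINARIES}

\subsection{Definitions}

We measure weights and payoffs in units of the grid width $\epsilon$ of \cite{HS}, and use the following notation.

\begin{small}
\begin{align*}
&G,\quad n=|G| &&\text{The nodes and their number}\\
&E &&\text{The pairs that can be matched}\\
&B:G\to\{1,\dots,\beta\} &&\text{The $B$-values, or capacities}\\
&W:E\to\{0,\dots,K\} &&\text{The weights}\\
&W_g &&\text{The weights of the pairs containing $g$}\\
&\mathbf{x}\in\mathbb{Z}_{\geq0}^G &&\text{An allocation}\\
&x(S),\ W(F) &&\text{Sums over $S\subseteq G$ and $F\subseteq E$}
\end{align*}
\end{small}

A \textbf{setup} is a tuple $(G,E,B,K)$, known to all nodes. It is \textbf{bipartite} if $G$ is the disjoint union of $U$ and $V$ and $E=U\times V$, and \textbf{general} if $E$ contains all pairs. In our constructions, every pair that is not mentioned has weight zero.

\begin{definition}
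A set $F\subseteq E$ is a \textbf{$B$-matching} if each node $g$ lies in at most $B(g)$ of its pairs. Let $\val(S)$ be the largest weight of a $B$-matching inside $S$. An allocation is \textbf{$\alpha$-stable} if $x(S)\geq\alpha\val(S)$ for all $S\subseteq G$. It is in the \textbf{$\alpha$-core} if also $x(G)=\val(G)$. The \textbf{core}, called the nodes-core in \cite{HS}, is the $1$-core.
\end{definition}

The \textbf{surplus} of a $B$-matching $F$ is $W(F)-x(S)$, where $S$ is the set of nodes that $F$ covers. An allocation is $1$-stable exactly when no $B$-matching has positive surplus, and it suffices to check those whose edges all have positive weight. A core allocation satisfies
\begin{equation}\label{eq:range}
x_g\leq\val(G)-\val(G\setminus\{g\})\leq\beta K.
\end{equation}

A \textbf{copies-core solution} \cite{HS} gives each node $g$ a set of $B(g)$ copies with nonnegative aspirations, and assigns the edges of a $B$-matching to distinct copies of their endpoints. The aspirations on a matched edge sum to its weight, any two copies of an unmatched pair have aspirations summing to at least its weight, and free copies have aspiration zero. Every bipartite problem with integer weights has such a solution with integer aspirations, and summing the aspirations of each node gives a core allocation \cite[Theorem 1 and Proposition 1]{HS}.

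\begin{definition}
In \textbf{$s$-bit dynamics} for a setup, a state consists of a \textbf{public profile} $(\mathbf{x},\boldsymbol{\mu})$, where $\mu_g\in\{0,1\}^s$ is the message of $g$, and a private memory $\omega_g$ for each node. The state space is the product of a set of public profiles and one arbitrary memory set per node, and it does not depend on $W$. At each iteration, a uniformly random node is activated. Whether the activation of $g$ can change the state must be determined by $(\mathbf{x},\boldsymbol{\mu},\omega_g,W_g)$. A state is \textbf{absorbing} if no activation can change it.
\end{definition}

The definition does not restrict how the state changes. It includes the $B$-Matching Proposals dynamics, with aspirations in $\{0,\dots,K\}$ and $s=O(\beta\log(nK))$: let a message list the node's aspirations and partners. To define those dynamics on all states, let a node dissolve a match whose aspirations do not sum to its weight, which never happens after a feasible start.

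\begin{definition}
Dynamics are \textbf{$\alpha$-faithful} if, for every $W$, (i) every integer core allocation is the allocation of some absorbing state, and (ii) the allocation of every absorbing state is in the $\alpha$-core.
\end{definition}

It matters that the dynamics come to rest and that (ii) covers all absorbing states. With a trusted initial state, or with messages that change forever, nodes could announce their weights piece by piece and store the whole problem. Our lower bounds do not concern such protocols.

\subsection{Dynamics and tests}

A \textbf{test} gives each node $g$ a rule for accepting or rejecting a public profile, using only the profile and $W_g$. A profile \textbf{passes} if all nodes accept it.

\begin{proposition}\label{prop:test}
\begin{enumerate}[label=\roman*.]
\item For any $s$-bit dynamics, there is a test passed by exactly the public profiles of the absorbing states.
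\item For any test with $s$-bit messages and allocations in $\{0,\dots,\beta K\}^G$, there are $(s+1)$-bit dynamics whose absorbing allocations are those of the passing profiles. If some profile passes, they are absorbed with probability one from every state.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $g$ accept if there is a memory $\omega_g$ with which its activation cannot change the state. The memories of different nodes can be chosen independently.

For (ii), add an alarm bit to each message. An activated node that rejects, or sees any raised alarm, redraws its payoff, message, and alarm uniformly at random. Otherwise it does nothing. A state is absorbing exactly when it passes and no alarm is raised. Fix such a state as a target. From a non-absorbing state, with probability bounded away from zero, some node raises its alarm, the other nodes in turn draw their target values, and the first node then draws its own. Hence absorption occurs with probability one.
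\end{proof}

In particular, $n\lceil\log_2(K+1)\rceil+1$ bits always suffice for $1$-faithful dynamics. Each node displays $W_g$ and accepts if its own display is correct and $\mathbf{x}$ is in the core of the displayed problem. We call this \textbf{full disclosure}.

\section{HEAVY EDGES ALGORITHM}

In this section, the setup is bipartite and $0<\alpha<\beta/(2\beta-1)$, a range that includes $1/2$. Fix $\delta>0$ with $2-1/\beta+\delta\leq1/\alpha$. Call an edge $(u,v)$ \textbf{heavy} for $\mathbf{x}$ if
\[
W(u,v)>(1+\delta)\left(\frac{x_u}{B(u)}+\frac{x_v}{B(v)}\right).
\]
The algorithm applies Proposition \ref{prop:test}(ii) to the following test.

\begin{enumerate}[label=\arabic*.]
\item The message of a node lists $O(\log\log n)$ edges with their weights. It also gives an integer aspiration and at most one partner for each copy of the node.
\item Node $g$ accepts if all of the following hold.
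\begin{enumerate}[label=\roman*.]
\item The listed edges that contain $g$, over all messages, are exactly the heavy edges at $g$, with their correct weights.
\item $\mathbf{x}$ is $1$-stable in the problem that has only the listed edges.
\item The displayed partners form a $B$-matching, the copies-core conditions that involve $g$ hold, and the sum of all displayed aspirations is $x(G)$.
\end{enumerate}
\end{enumerate}

The aspirations serve only to certify $\val(G)$, and need not sum to $x_g$ at each node. The algorithm is meant to locate the information threshold, and we make no claim about its speed.

\begin{proposition}\label{prop:heavy}
If $\mathbf{x}$ is $1$-stable, each heavy edge can be assigned to one of its endpoints so that every node receives $O(\log\log n)$ edges. The constant depends only on $\beta$ and $\delta$.
\end{proposition}

\begin{proof}
\begin{enumerate}[label=\arabic*.]
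\item For integers $1\leq a\leq b\leq\beta$, let $D=1+\mathrm{Bin}(k-1,a/b)$ and $\tau=\Ex\min\{1,ak/(bD)\}$. By the law of large numbers, $\tau\to1$ as $k\to\infty$. Fix $k\geq\beta$ such that $(1+\delta)\tau\geq1$ for all such $a,b$.
\item Divide the heavy edges into at most $\beta^2$ classes according to $(B(u),B(v))$. Suppose that class $(a,b)$ contains a nonempty $k$-regular subgraph $Q$, with sides $U_0$ and $V_0$. By symmetry, assume $a\leq b$.
\item Form $V_1$ by keeping each node of $V_0$ independently with probability $a/b$. Let $D_u$ be the number of $Q$-neighbors of $u$ in $V_1$. On the edges of $Q$, set $f(u,v)=\min\{b/k,a/D_u\}$ if $v\in V_1$, and $f(u,v)=0$ otherwise. Then $f\leq1$, and $f$ sums to at most $a$ at each $u$ and at most $b$ at each $v$. The bipartite $B$-matching polytope is integral, so
\[
\val(U_0\cup V_1)\geq\textstyle\sum_{e\in Q}f(e)W(e).
\]
\item Given $v\in V_1$, the count $D_u$ of a neighbor $u$ has the law of $D$. Thus $\Ex f(e)=a\tau/k$. Since the edges of $Q$ are heavy,
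\begin{align*}
\Ex\val(U_0\cup V_1)&>(1+\delta)\tau\left(x(U_0)+\tfrac ab\,x(V_0)\right)\\
&\geq\Ex\,x(U_0\cup V_1).
\end{align*}
This contradicts $1$-stability, so $Q$ does not exist.
\item By \cite[Theorem 1.2]{JS}, there is a constant $C(k)$ such that every graph with $n'\geq4$ vertices and average degree at least $C(k)\log\log n'$ has a $k$-regular subgraph. Applying this to each class shows that every subgraph of the heavy edges has a node of degree $O(\log\log n)$. Repeatedly remove such a node and assign to it its remaining edges.\qedhere
\end{enumerate}
\end{proof}

\begin{thm}\label{thm:upper}
Fix $\beta$ and $0<\alpha<\beta/(2\beta-1)$. On every bipartite setup with $B\leq\beta$, the Heavy Edges algorithm is $\alpha$-faithful, uses $s=O(\log(nK)\log\log n)$ bits, and is absorbed with probability one.
\end{thm}

\begin{proof}
A message has $O(\beta+\log\log n)$ entries of $O(\log(nK))$ bits. An integer core allocation extends to a passing profile by (\ref{eq:range}), Proposition \ref{prop:heavy}, and the existence of an integer copies-core solution. In particular, some profile passes.

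Conversely, suppose that a profile passes. Condition (iii) gives $x(G)=\val(G)$. Let $F$ be a $B$-matching inside $S$, and let $T$ be the set of nodes covered by its heavy edges. By (i) and (ii), these edges weigh at most $x(T)$. Each $g\in T$ has at most $B(g)-1$ non-heavy edges in $F$. Therefore
\begin{align*}
W(F)&\leq x(T)+(1+\delta)\left(x(S\setminus T)+(1-\tfrac1\beta)x(T)\right)\\
&\leq(2-\tfrac1\beta+\delta)\,x(S)\leq x(S)/\alpha.
\end{align*}
Proposition \ref{prop:test}(ii) completes the proof.
\end{proof}

\section{LOWER BOUND ABOVE ONE HALF}

\begin{thm}\label{thm:lower}
For every $\alpha\in(1/2,1]$ and $\eta\in(0,1)$, there are constants $\beta$, $K$, and $c>0$, and bipartite setups with $B\leq\beta$, weight bound $K$, and arbitrarily large $n$, on which all $\alpha$-faithful $s$-bit dynamics have $s\geq c\,n^{1-\eta}$.
\end{thm}

The proof occupies the four subsections below. First, we encode a graph in the weights so that a fixed allocation is in the core if the graph is locally sparse, and is not $\alpha$-stable if the graph contains $K_{d,d}$. Second, we give a random graph that is usually locally sparse. Third, we show that a profile that passes for too many of these graphs also passes for a graph containing $K_{d,d}$. Fourth, we count profiles.

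Set $\theta=\eta/2$. For an integer $d$, let
\[
R=\lceil3d/\theta\rceil,\qquad t=\lceil2\sqrt R/\theta\rceil,\qquad\rho=d+2t.
\]
Since $t=O(\sqrt d)$, we can fix $d$ with $1/2+t/d<\alpha$. Let $\ell$ tend to infinity, and set
\[
N=\lfloor\ell^{2-\theta}\rfloor,\qquad p=\ell^{-\theta/d}.
\]
Implicit constants in this section depend only on $d$ and $\theta$.

\subsection*{I. Local sparsity puts a fixed allocation in the core}

Let $H=K_{d,d}$. The nodes, the weights, and the allocation $\mathbf{x}$ are as follows.
\begin{itemize}
\item \textbf{Main nodes.} Each vertex $k$ of $H$ has a class $C_k$ of $\ell$ nodes, placed in $U$ or $V$ according to the side of $k$. They have capacity $d+1$ and payoff $\rho$. A bipartite graph $\Gamma$ on the main nodes is the only variable part of the problem. Its edges have weight $2$.
\item \textbf{Bonus nodes.} Each side has one node of capacity $d$ and payoff $0$, joined with weight $d$ to all main nodes of the other side.
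\item \textbf{Homes.} Each main node $g$ has a twin on the same side, of capacity $d+1$, and $d+1$ helpers on the other side, of capacity $2$. The payoff of each of these new nodes is $\rho$ times its capacity. Every helper is joined to the twin with weight $2\rho$. The first helper is joined to $g$ with weight $2\rho$, and the others are joined to $g$ with weight $\rho$. These edges form the home of $g$.
\end{itemize}
Thus $\beta=d+1$, $K=2\rho$, and $n=2d(d+3)\ell+2$. Call $\Gamma$ \textbf{sparse} if every set $S$ of at most $2d^2$ main nodes spans at most $t|S|$ of its edges.

\begin{proposition}\label{prop:market}
If $\Gamma$ is sparse, then $\mathbf{x}$ is in the core. If $\Gamma$ contains $K_{d,d}$, then $\mathbf{x}$ is not $\alpha$-stable.
\end{proposition}

\begin{proof}
\begin{enumerate}[label=\arabic*.]
\item A whole home has weight $\rho(3d+4)$, which equals the payoff of its nodes, including $g$. The homes together form a $B$-matching of weight $x(G)$. For the first claim, it remains to show that no $B$-matching $F$ has positive surplus.
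\item A home edge weighs $\rho$ for each endpoint other than $g$, except that the edge from $g$ to the first helper weighs $\rho$ more. Consider the edges of $F$ in one home and the new nodes that they cover. Their weight exceeds the payoff of these nodes only if the exceptional edge is used and all these nodes are at full capacity. In that case the twin is covered, hence so are all helpers, and $F$ contains the whole home. This exhausts the capacity of $g$, so the home is a component of $F$ with surplus zero. In either case, deleting the home edges does not lower the surplus. We may thus assume that $F$ has none.
\item Let $S$ be the set of main nodes covered by $F$. Each has at most one bonus edge. If $|S|\leq2d^2$, sparsity gives $W(F)\leq2t|S|+d|S|=\rho|S|$. If $|S|>2d^2$, the capacities give $W(F)\leq(d+1)|S|+2d^2\leq\rho|S|$.
\item For the second claim, take a copy of $K_{d,d}$ and both bonus nodes. Its $d^2$ edges and the $2d$ bonus edges form a $B$-matching of weight $4d^2$. The coalition receives $2d\rho=(1/2+t/d)\,4d^2<\alpha\cdot4d^2$.\qedhere
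\end{enumerate}
\end{proof}

\subsection*{II. A random union of partial bicliques is sparse}

A \textbf{placement} $\phi$ selects one node $\phi(k)\in C_k$ for each vertex $k$ of $H$. Given placements $\phi_1,\dots,\phi_N$, consider binary arrays $X$ with a row $X_e$ for each edge $e$ of $H$ and a column for each $j\in\{1,\dots,N\}$. Let $\Gamma(X)$ consist of the edges $\phi_j(k)\phi_j(k')$ with $X_{kk'}(j)=1$. If $X$ has a \textbf{full column}, meaning a column of ones, then $\Gamma(X)$ contains $K_{d,d}$. From now on, the entries of a random array $X$ are independent Bernoulli($p$) variables.

\begin{proposition}\label{prop:sparse}
For all large $\ell$, there are placements for which $\Gamma(X)$ is sparse with probability at least $1/2$.
\end{proposition}

\begin{proof}
Choose all the nodes $\phi_j(k)$ uniformly and independently. It suffices to show that $\Gamma(X)$ is then sparse with probability $1-o(1)$.
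\begin{enumerate}[label=\arabic*.]
\item The probability that some column has more than $R$ ones is at most $N2^{d^2}p^R=O(1/\ell)$.
\item Fix a nonempty set $S$ of at most $2d^2$ main nodes. Let $\xi_j$ be the number of nodes of $\phi_j$ in $S$ if this number is at least two, and let $\xi_j=0$ otherwise. If column $j$ has at most $R$ ones, it contributes at most
\[
\min\{\xi_j^2/4,R\}\leq\xi_j\sqrt R/2
\]
edges inside $S$. Hence, outside the event of point 1, $S$ can span more than $t|S|$ edges only if $\sum_j\xi_j>4|S|/\theta$.
\item The $\xi_j$ are independent, and $\Pr(\xi_j=i)=O(\ell^{-i})$ for $2\leq i\leq2d$. So $\Ex\,\ell^{\theta\xi_j/2}\leq1+O(\ell^{\theta-2})=1+O(1/N)$. Markov's inequality gives
\[
\Pr\left(\textstyle\sum_j\xi_j>4|S|/\theta\right)=O(\ell^{-2|S|}).
\]
\item There are at most $(2d\ell)^i$ sets of size $i$. Summing over $1\leq i\leq2d^2$ bounds the total failure probability by $O(1/\ell)$.\qedhere
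\end{enumerate}
\end{proof}

\subsection*{III. A profile that excludes full columns passes rarely}

The next inequality is a case of reverse hypercontractivity \cite{Bor,MOS}. We include a short proof of the form that we need. Let $Z,X_1,\dots,X_d\in\{0,1\}^N$ have independent Bernoulli($p$) entries. Define the \textbf{coupled rows} $Y_1,\dots,Y_d$ by setting each $Y_i(j)$ equal to $Z(j)$ or to $X_i(j)$ according to an independent fair coin.

\begin{proposition}\label{prop:rhc}
For all functions $f_1,\dots,f_d\geq0$ on $\{0,1\}^N$,
\[
\Ex\prod_if_i(Y_i)\geq\prod_i\left(\Ex\sqrt{f_i(X_i)}\right)^2.
\]
\end{proposition}

\begin{proof}
Let $N=1$. By continuity and scaling, assume $f_i>0$ and $\Ex\sqrt{f_i}=1$. Put $\lambda_i=\Ex f_i$ and $\bar f_i=(f_i+\lambda_i)/2$. The Cauchy--Schwarz inequality gives $1\leq2\lambda_i\,\Ex[f_i/(f_i+\lambda_i)]$, so
\[
\Ex\frac1{\bar f_i}=\frac2{\lambda_i}\left(1-\Ex\frac{f_i}{f_i+\lambda_i}\right)\leq\frac2{\lambda_i}-\frac1{\lambda_i^2}\leq1.
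\]
Since $\ln y\geq1-1/y$, we get $\Ex\ln\bar f_i\geq0$. The $Y_i$ are independent given $Z$, so Jensen's inequality yields
\[
\Ex\prod_if_i(Y_i)=\Ex\prod_i\bar f_i(Z)\geq\exp\Big(\sum_i\Ex\ln\bar f_i\Big)\geq1.
\]
For $N>1$, condition on the first $N-1$ coordinates and apply this case to the last. Then apply induction to the functions $y\mapsto(\Ex\sqrt{f_i(y,X_i(N))})^2$.
\end{proof}

\begin{proposition}\label{prop:small}
Let $\mathcal{A}=\bigcap_k\mathcal{A}_k$ be a set of arrays, where $k$ ranges over the vertices of $H$ and membership in $\mathcal{A}_k$ depends only on the rows of the edges at $k$. If no array in $\mathcal{A}$ has a full column, then
\[
\Pr(X\in\mathcal{A})\leq\exp\left(-2^{-d^2-d}Np^d\right).
\]
\end{proposition}

\begin{proof}
\begin{enumerate}[label=\arabic*.]
\item Partition the edges of $H$ into perfect matchings $M_1,\dots,M_d$. For each matching, form the coupled version of its $d$ rows, using a fresh vector $Z$ and fresh coins. Let $X^{(i)}$ be the array with coupled rows on $M_1,\dots,M_i$ and the original rows elsewhere. Put $P_i=\Pr(X^{(i)}\in\mathcal{A})$.
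\item The arrays $X^{(i-1)}$ and $X^{(i)}$ agree outside $M_i$, and those rows are independent of the rows in $M_i$. Condition on them. Every vertex $k$ meets exactly one edge of $M_i$, so $\mathcal{A}_k$ now constrains a single row. Hence $\mathcal{A}$ becomes a product of $d$ sets, one for each row of $M_i$.
\item Apply Proposition \ref{prop:rhc} to the indicators of these sets. The conditional probability of $X^{(i)}\in\mathcal{A}$ is at least the square of that of $X^{(i-1)}\in\mathcal{A}$. By Jensen's inequality, $P_i\geq P_{i-1}^2$. Thus $P_d\geq P_0^{2^d}$.
\item The columns of $X^{(d)}$ are independent. A column is full if its $d$ entries of the vectors $Z$ equal one and all of its $d^2$ coins select them. Since $\mathcal{A}$ excludes full columns, $P_d\leq(1-2^{-d^2}p^d)^N$. Together with point 3, this gives the bound on $P_0$.\qedhere
\end{enumerate}
\end{proof}

\subsection*{IV. Counting the profiles}

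\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix placements as in Proposition \ref{prop:sparse}. Consider $\alpha$-faithful dynamics and their test from Proposition \ref{prop:test}(i). For each $\boldsymbol{\mu}$, let $\mathcal{A}^{\boldsymbol{\mu}}$ be the set of arrays $X$ such that $(\mathbf{x},\boldsymbol{\mu})$ passes when $\Gamma=\Gamma(X)$.

The weights at a node of $C_k$ depend only on the rows of the edges at $k$, and the weights at all other nodes are fixed. So $\mathcal{A}^{\boldsymbol{\mu}}$ has the form required in Proposition \ref{prop:small}. By faithfulness and Proposition \ref{prop:market}, it contains no array with a full column, and every $X$ with sparse $\Gamma(X)$ lies in some $\mathcal{A}^{\boldsymbol{\mu}}$. Consequently,
\[
\tfrac12\leq2^{ns}\exp\left(-2^{-d^2-d}Np^d\right).
\]
Since $Np^d=\Theta(\ell^{2-\eta})$ and $n=\Theta(\ell)$, we obtain $s=\Omega(n^{1-\eta})$.
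\end{proof}

\section{LOWER BOUNDS FOR THE EXACT CORE}

For the exact core, $B$-values at most three already make full disclosure optimal up to a constant factor. Both theorems of this section use the same building block.

\subsection{The comparison block}

Fix positive integers $m,q$ and matrices $A,A'\in\{0,\dots,q\}^{m\times m}$. The block has a node $z$ of capacity $1$. For each $i\leq m$, it has
\begin{itemize}
\item two \textbf{hubs} $r_i,\tilde r_i$ of capacity $3$,
\item five \textbf{ports} $a_i,a_i',b_i,b_i',c_i$ of capacity $2$, and
\item three \textbf{links} of capacity $2$.
\end{itemize}
Each port or link $g$ also has three \textbf{auxiliary} nodes $g^1,g^2,g^3$ of capacity $2$. There are three kinds of edges.
\begin{itemize}
\item \textbf{Standard edges} have weight $6q$. They join both hubs of index $i$ to $a_i$, $a_i'$, and the three links of index $i$. They join $c_i$ to $b_i$ and $b_i'$. For each port or link $g$, they also form the four-cycle $gg^1g^2g^3$ and its chord $g^1g^3$.
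\item \textbf{Bonus edges} have weight $9q$ and join $z$ to every hub.
\item \textbf{Variable edges} have weights $W(a_i,b_j)=4q+A_{ij}$ and $W(a_i',b_j')=5q-A_{ij}'$, for all $i,j$.
\end{itemize}
Let $y_g=3qB(g)$, and let $T_{ij}=\{z,r,a_i,a_i',b_j,b_j',c_j\}$, where $r$ is either hub of index $i$. The edge $zr$ and the cycle $ra_ib_jc_jb_j'a_i'$ show that
\begin{equation}\label{eq:T}
\val(T_{ij})\geq42q+A_{ij}-A_{ij}',\qquad y(T_{ij})=42q.
\end{equation}

\begin{proposition}\label{prop:block}
With respect to $\mathbf{y}$, a $B$-matching in the block has surplus at most $0$ if it does not cover $z$, and at most $\max\{0,\max_{i,j}(A_{ij}-A_{ij}')\}$ if it does.
\end{proposition}

\begin{proof}
\begin{enumerate}[label=\arabic*.]
\item The surplus of $F$ is $\sum_{e\in F}(W(e)-6q)$ minus $3q$ times the unused capacity of the covered nodes. A bonus edge contributes $3q$ to the sum, a standard edge contributes $0$, and a variable edge contributes at most $-q$. Suppose that the surplus is positive. Then $F$ has exactly one bonus edge and at most two variable edges, and every covered node is at full capacity.
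\item The auxiliary nodes of $g$ have even degrees, so $F$ has zero or two edges between them and $g$. Hence a port or link with one non-auxiliary partner has two.
\item The number of nodes of odd degree is even, and $z$ is one of them. So $F$ covers an odd number of hubs, and for some $i$ it covers exactly one hub $r$ of index $i$. By point 2, a link matched to $r$ would be matched to the other hub as well. Thus the partners of $r$ are $z$, $a_i$, and $a_i'$.
\item By point 2, $F$ contains edges $a_ib_j$ and $a_i'b_{j'}'$ for some $j,j'$. These are its only variable edges. So $b_j$ is matched to $c_j$, $c_j$ is matched to $b_j'$, and the second edge at $b_j'$ is variable. Hence $j'=j$, and the surplus equals $A_{ij}-A_{ij}'$.\qedhere
\end{enumerate}
\end{proof}

The nodes other than $z$ are partitioned into \textbf{pieces}: the four-cycle of each port, the triangle $g^1g^2g^3$ of each link $g$, and the $K_{2,3}$ on the hubs and links of each index. Each piece is a $B$-matching whose weight equals the payoff of its nodes under $\mathbf{y}$.

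\subsection{Bipartite graphs}

\begin{thm}\label{thm:exact}
For all $m,q\geq1$, there is a bipartite setup with $n=25m+2$, $K=9q$, $B\leq2$ on $U$, and $B\leq3$ on $V$, on which all $1$-faithful $s$-bit dynamics have
\[
s\geq\frac{m^2}{n}\log_2(q+1)=\Omega(n\log K).
\]
\end{thm}

\begin{proof}
Delete from the block all chords and the auxiliary nodes of the links. Add a node $z^\circ$ of capacity $1$, with $W(z,z^\circ)=6q$ and $y_{z^\circ}=3q$. The result is bipartite: $V$ contains $z^\circ$, the hubs, and the nodes $b_j,b_j'$, while $U$ contains $z$, the links, and the other ports, and each four-cycle alternates between the sides. Denote the problem by $I(A,A')$.

The allocation $\mathbf{y}$ is $1$-stable in $I(A,A)$ by Proposition \ref{prop:block}, since the edge $zz^\circ$, if used, is a component of surplus zero. This edge and the remaining pieces have total weight $y(G)$, so $\mathbf{y}$ is in the core. Hence some profile $(\mathbf{y},\boldsymbol{\mu}(A))$ passes the test of the dynamics in $I(A,A)$.

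Suppose that $\boldsymbol{\mu}(A)=\boldsymbol{\mu}(A')$ with $A\neq A'$. Exchanging the names if necessary, $A_{ij}>A_{ij}'$ for some $i,j$. No node has weights that depend on both matrices. So every node has the same weights in $I(A,A')$ as in $I(A,A)$ or in $I(A',A')$, and the profile passes in $I(A,A')$. By (\ref{eq:T}), $\mathbf{y}$ is not in the core of that problem, a contradiction. Therefore $2^{ns}\geq(q+1)^{m^2}$.
\end{proof}

The proof uses condition (i) of faithfulness only for $\mathbf{y}$, which splits every edge of an optimal $B$-matching evenly. The bound therefore holds for any dynamics that rest only in the core and can keep an even split whenever it is in the core.

\subsection{General graphs}

On general graphs, the lower bound persists when the dynamics are free to choose the core allocation and are promised that one exists.

\begin{thm}\label{thm:general}
For every $m\geq1$, there is a general setup with $n=68m+2$, $K=9$, and $B\leq3$ with the following property. Suppose that, for every $W$ that has an integer core allocation, some given $s$-bit dynamics are absorbed at a core allocation with probability one from every initial state. Then $s\geq m^2/n-5$, and so $s=\Omega(n)$.
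\end{thm}

\begin{proof}
Take two complete blocks with $q=1$, and join their nodes $z_1$ and $z_2$ by an edge of weight $7$. Regard this edge as one more piece.
\begin{enumerate}[label=\arabic*.]
\item Suppose that one block has equal matrices. Start from $\mathbf{y}$ and add $1$ to the payoff of the node $z$ of the other block. The resulting allocation is $1$-stable by Proposition \ref{prop:block}, since the edge $z_1z_2$, if used, is a component of surplus zero. Its total is the weight of the pieces. So it is an integer core allocation, and the pieces form an optimal $B$-matching.
\item Let $J(A)$ be the problem in which all four matrices equal $A$, and let $\mathbf{x}$ be any of its integer core allocations. Each piece receives at least its weight, and so by point 1 exactly its weight.
\item The four-cycle of a port $g$ receives $24$ and its triangle receives at least $18$, so $x_g\leq6$. The triangle of a link $g$ receives $18$ and its four-cycle receives at least $24$, so $x_g\geq6$. Each $K_{2,3}$ receives $36$, so one of its hubs receives at most $9$. Finally, some $z_k$ receives at most $3$. In block $k$, for every $i,j$, a suitable choice of hub therefore gives $x(T_{ij})\leq42$.
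\item By hypothesis, each $J(A)$ has a passing profile whose allocation is in the core. By (\ref{eq:range}), at most $28^n2^{ns}<2^{n(s+5)}$ profiles can occur. If $n(s+5)<m^2$, then two problems $J(A)$ and $J(A')$ share such a profile $(\mathbf{x},\boldsymbol{\mu})$, where we may assume that $A_{ij}=1$ and $A_{ij}'=0$ for some $i,j$.
\item Choose $k$ as in point 3. Give block $k$ the matrices $(A,A')$ and the other block $(A,A)$. Every node has the same weights as in $J(A)$ or in $J(A')$, so the profile passes and belongs to an absorbing state. This problem has an integer core allocation by point 1. However, $x(T_{ij})\leq42<43\leq\val(T_{ij})$ by (\ref{eq:T}). Started in that state, the dynamics never reach the core, a contradiction.\qedhere
\end{enumerate}
\end{proof}

\section{ILLUSTRATION}

Consider the problem of Theorem \ref{thm:exact} with $m=q=1$, and view $U$ as robots and $V$ as tasks. The allocation $\mathbf{y}$ pays $3$ for each unit of capacity. There are two variable edges, and they have no common endpoint. If their weights are $(4,5)$ or $(5,4)$, then $\mathbf{y}$ is in the core. If the weights are $(5,5)$, then seven nodes that receive $42$ can earn $43$ on their own. Each node in the third problem sees weights that it would also see in one of the first two. The messages must therefore distinguish the first two problems, although the allocation and an optimal matching are the same in both. For larger $m$, the same holds for $m^2$ pairs of edges at once.

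The $B$-Matching Proposals dynamics avoid this cost by never resting at $\mathbf{y}$. Under $\mathbf{y}$, node $z$ has aspiration $3$, and each hub has a copy with aspiration at most $3$. At least one hub is not matched to $z$, and the bonus edge to it has weight $9$. So $\mathbf{y}$ does not come from a copies-core solution in any of the three problems.

\section{CONCLUSION}

We studied the length of the public messages that distributed dynamics need in order to rest in the core of a $B$-matching. With bounded $B$-values, the copies-core of a bipartite problem needs $O(\log(nK))$ bits per node \cite{HS}. Making the absorbing allocations exactly the integer core allocations, or reaching any core allocation on general graphs, costs as much as full disclosure in the worst case, up to a constant factor. For bipartite problems, allowing the dynamics to rest also in the $\alpha$-core restores short messages for all bounded $B$-values exactly when $\alpha\leq1/2$. For a fixed bound $\beta$, Theorem \ref{thm:upper} gives short messages for all $\alpha<\beta/(2\beta-1)$. The exact threshold for each fixed $\beta\geq3$ remains open.

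\begin{thebibliography}{99}
\bibitem{HS} A. Hamed and J. S. Shamma, ``Distributed learning dynamics converging to the core of $B$-matchings,'' arXiv:2409.07754, 2024.
\bibitem{Sot} M. Sotomayor, ``The multiple partners game,'' in \emph{Equilibrium and Dynamics: Essays in Honour of David Gale}, Macmillan, 1992.
\bibitem{BKPW} P. Bir\'o, W. Kern, D. Paulusma, and P. Wojuteczky, ``The stable fixtures problem with payments,'' \emph{Games and Economic Behavior}, vol. 108, 2018.
\bibitem{SV} L. Sanit\`a and L. Verberk, ``A note on the core of 2-matching games,'' arXiv:2411.19227, 2024.
\bibitem{BBKPP} M. Benedek, P. Bir\'o, W. Kern, D. P\'alv\"olgyi, and D. Paulusma, ``Partitioned matching games for international kidney exchange,'' arXiv:2301.13181, 2023.
\bibitem{NS} N. Nisan and I. Segal, ``The communication requirements of efficient allocations and supporting prices,'' \emph{Journal of Economic Theory}, vol. 129, 2006.
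\bibitem{Seg} I. Segal, ``The communication requirements of social choice rules and supporting budget sets,'' \emph{Journal of Economic Theory}, vol. 136, 2007.
\bibitem{DGS} S. Dolev, M. G. Gouda, and M. Schneider, ``Memory requirements for silent stabilization,'' \emph{Acta Informatica}, vol. 36, 1999.
\bibitem{PP} B. Patt-Shamir and M. Perry, ``Proof-labeling schemes: Broadcast, unicast and in between,'' arXiv:1708.06947, 2017.
\bibitem{RWYZ} C. Rashtchian, D. P. Woodruff, P. Ye, and H. Zhu, ``Average-case communication complexity of statistical problems,'' arXiv:2107.01335, 2021.
\bibitem{Bor} C. Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Mathematische Zeitschrift}, vol. 180, 1982.
\bibitem{MOS} E. Mossel, K. Oleszkiewicz, and A. Sen, ``On reverse hypercontractivity,'' \emph{Geometric and Functional Analysis}, vol. 23, 2013.
\bibitem{JS} O. Janzer and B. Sudakov, ``Resolution of the Erd\H{o}s--Sauer problem on regular subgraphs,'' \emph{Forum of Mathematics, Pi}, vol. 11, 2023.
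\end{thebibliography}

\end{document}
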